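\documentclass[runningheads,10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noline,ruled,noend,linesnumbered]{algorithm2e}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\mathtt{Prob}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Superexponentially Small Failure Rate for Bit-flipping Decoding of QC-MDPC Codes with Filtered Keys and Errors at Block Size $(4+\eps)\,tv/\ln v$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Failure Rate of QC-MDPC Codes with Filtered Keys and Errors}
\institute{}
\maketitle

\begin{abstract}
Cryptosystems built on Quasi-Cyclic Moderate-Density Parity-Check (QC-MDPC) codes need a decoding failure rate below $2^{-\lambda}$ to attain $\lambda$ bits of chosen ciphertext security. In this paper, we study how much key size this requirement costs. Let the column weight $v$ and the error weight $t$ be $\Theta(\lambda)$, and fix $\eps>0$. In the usual statistical model of bit flipping, a counter cannot tell an erroneous position from a correct one if the block size $p$ is below $(4-\eps)tv/\ln v$. We prove that, for $(4+\eps)tv/\ln v\le p=O(\lambda^2)$, two iterations of the randomized in-place majority decoder have an average failure rate of $2^{-\omega(\lambda)}$, provided that both the keys and the errors are filtered. Each filter runs in quasi-linear time and rejects a vanishing fraction of its inputs. The proof makes no independence assumption on parity checks or decoder decisions. It also gives a weaker, code-specific bound, which holds for every accepted key and for unfiltered errors. All results are asymptotic.
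\end{abstract}

\section{Introduction}
Quasi-Cyclic Moderate-Density Parity-Check (QC-MDPC) codes~\cite{MTSB} give the McEliece and Niederreiter cryptosystems compact keys, and underlie the BIKE~\cite{BIKE} and LEDAcrypt~\cite{LEDA} proposals. The private key consists of $n_0$ circulant blocks of size $p$ and column weight $v$, and decryption removes $t$ errors with a Bit-Flipping (BF) decoder~\cite{Gal}. At security level $\lambda$, known attacks lead to $v,t=\Theta(\lambda)$. The block size $p$, and hence the public-key size, is then dictated by the decoder.

Decoding failures reveal the private key~\cite{GJS}. The generic constructions that achieve indistinguishability under adaptive chosen ciphertext attack (IND-CCA2) therefore ask for an average Decoding Failure Rate (DFR) of at most $\delta=2^{-\lambda}$, a property called $\delta$-correctness~\cite{HHK}. The designer needs to know how far $p$ must be raised, from the size at which the decoder starts to work, in order to reach this rate.

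Most available answers depend on a model. Tillich~\cite{Til} analyzes two iterations, assuming that the decisions of the first one are independent. Santini, Barenghi, Pelosi, Baldi and Chiaraluce~\cite{RIP} introduce the Randomized In-Place (RIP) decoder. They bound its DFR, on average and for a given code, assuming that each decision depends only on the number of residual errors, and they propose to discard the keys with a poor bound. Markov models~\cite{SV19,Arpin} and closed-form estimates for three iterations~\cite{ABPP} have also been developed. Such assumptions are delicate for quasi-cyclic codes, which have weak keys~\cite{SV20,WWW} and error floors caused by near-codewords~\cite{Arpin}. Even their syndrome weight distribution is hard to determine~\cite{MTV}. The unconditional bounds of~\cite{Til,SBBC} concern one iteration. They count every overlap between two columns against the decoder, so they become vacuous once $tv/p$ exceeds a constant, and they require $p=\Omega(\lambda^2)$.

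The statistical model also indicates where BF decoding should stop working. The counters of erroneous and correct positions differ on average by about $v\,e^{-2tv/p}$, and fluctuate on the scale $\sqrt v$. Their distributions thus merge at
\begin{equation}\label{eq:limit}
t\approx\frac14\cdot\frac pv\,\ln v,\qquad\text{that is,}\qquad p\approx\frac{4\,tv}{\ln v}.
\end{equation}
The same constant appears in a recent theorem of Lu, Wang, Zhang and Ren~\cite[Theorem~10]{LWZR} on single-bit descent for noisy linear systems. That theorem concerns independent rows of polylogarithmic weight and holds with probability $1-o(1)$.

\smallskip
\noindent\textbf{Contributions.}
We show that, after filtering, the correctness required for IND-CCA2 costs asymptotically nothing over the size in~\eqref{eq:limit}. Let $v,t=\Theta(\lambda)$, fix $\eps>0$, and let $(4+\eps)tv/\ln v\le p=O(\lambda^2)$. We prove that two iterations of the RIP decoder, with the majority threshold, have an average DFR of $2^{-\omega(\lambda)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:crypto}). The average is taken over the keys and the errors that pass two simple tests. The test on the error is public and is run by the sender.

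The main tool is a reduction which holds for every accepted key. Outside an event of very small probability, $t$ random errors act on the counters like $O(p/v)$ adversarial ones, followed by a uniform damping. This takes the place of the independence assumption of~\cite{RIP}. It directly gives the code-specific bound $\exp(-\Omega(v\ln v/\gamma))$ for unfiltered errors, where $\gamma$ is the largest overlap of two columns (Theorem~\ref{thm:specific}). The constant in this exponent vanishes with $\eps$, so this bound does not reach $2^{-\lambda}$ near~\eqref{eq:limit}. We overcome this by filtering the errors, and by using the randomness of the key against the few adversarial ones.

Our bounds are asymptotic, and do not certify any concrete parameter set. We prove no converse: the optimality of the constant $4$ rests on the statistical model.

\section{Preliminaries}
Let $\bH=[\bH_0,\ldots,\bH_{n_0-1}]$ be a binary $p\times n$ matrix, $n=n_0p$, made of circulant blocks of weight $v$. Its rows are indexed by $\Zp$. Its columns, or \emph{positions}, are the pairs $x=(l,y)$ with $0\le l<n_0$ and $y\in\Zp$. Column $x$ has support $N(x)=y+A_l$, where $A_l\subseteq\Zp$ has $v$ elements. In a \emph{random key} the sets $A_l$ are independent and uniform. As in~\cite{RIP,SBBC}, we write $\gamma_{x,x'}=|N(x)\cap N(x')|$ for $x\ne x'$, and we let $\gamma$ be the largest of these numbers.

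An error vector $\be$ is identified with its support $E$, and a \emph{random error} is a uniform set of $t$ positions. For a set $S$ of positions, we put $S_l=\{y:(l,y)\in S\}$.

Throughout the paper, $n_0\ge2$, $c_1,c_2>0$ and $0<\eps<1/4$ are fixed, $p$ is sufficiently large, and
\begin{equation}\label{eq:regime}
c_1\sqrt p\le v\le c_2\sqrt{p\ln p},\qquad 1\le t\le\Big(\frac14-\eps\Big)\frac pv\,\ln v .
\end{equation}
The notation $\Ot(\cdot)$ hides a fixed power of $\ln p$. All estimates are uniform once the quantities declared to be constants are fixed. Note that $p=O(v^2)$, $v^2/p=\Ot(1)$ and $t=\Ot(v)$. We set
\[
\eta=\eps/10,\qquad k_0=\lfloor v^{1-\eta}\rfloor,\qquad k=\lfloor v^{1-3\eta}\rfloor,\qquad \theta=1-2v/p .
\]
From~\eqref{eq:regime} we have
\begin{equation}\label{eq:theta}
\theta^{t}\ge\exp(-2tv/p-4tv^2/p^2)\ge\tfrac12\,v^{-1/2+20\eta}.
\end{equation}
An integer $m$ is \emph{admissible} if $v/\ln^4p\le m\le Cp/v$, where $C$ is an arbitrary constant. In particular, $m=O(v)$.

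Real vectors indexed by $\Zp$ are multiplied entrywise, and $\|\cdot\|$ is the Euclidean norm. With $\zeta=\exp(2\pi\sqrt{-1}/p)$, the Fourier transform is $\hat g(\xi)=\sum_i g_i\zeta^{-\xi i}$. We write $\hat Y$ for the transform of the indicator vector $\one_Y$ of a set $Y$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A sum of $u$ values drawn without replacement from a population in $[-1,1]$ deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2u)}$~\cite{Hoe}.
\item[(F2)] If a function of independent variables changes by at most $b_l$ when its $l$-th argument is changed, then its variance is at most $\sum_l b_l^2$. This follows from the Efron--Stein inequality~\cite{BLM}.
\item[(F3)] If each of $N$ successive events has probability at most $q\le1$ given the past, then at least $u$ of them occur with probability at most $2^Nq^u$.
\end{enumerate}

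\section{Randomized In-place Decoding with Filtered Inputs}
In this section we describe the decoder and the two filters, and we analyze the counters produced by a random error on a given code. Algorithm~\ref{alg:rip} is the RIP decoder of~\cite{RIP}, with two iterations and the majority threshold. A null syndrome triggers no flip, so an early exit would not change its output. Decoding \emph{fails} if $\hat\be\ne\be$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Two-iteration RIP decoder with majority threshold\label{alg:rip}}
\KwIn{the matrix $\bH$ and the syndrome $\bs=\be\bH^\top$}
\KwOut{an estimate $\hat\be$ of $\be$}
$\hat\be\gets\mathbf 0$\;
\For{$\mathtt{iter}\gets1$ \KwTo $2$}{
  draw a uniformly random order $\pi$ of the $n$ positions\;
  \ForEach{position $j$, in the order $\pi$}{
    $\mathtt{upc}\gets|\{i\in N(j):s_i=1\}|$\;
    \lIf{$\mathtt{upc}>v/2$}{flip $\hat e_j$, and flip $s_i$ for all $i\in N(j)$}
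  }
}
\KwRet $\hat\be$\;
\end{algorithm}

For a position $x$ let $\chi_x=1-2\cdot\one_{N(x)}$, and for a set $S$ of positions let $\chi_S=\prod_{x\in S}\chi_x$. This is the syndrome of $S$, written with signs. The \emph{margin} of a position $j$ is
\[
\mu_j(S)=\sum_{i\in N(j)}\chi_{S\setminus\{j\}}(i).
\]
Let $S$ be the \emph{residual}, that is, the support of $\be\oplus\hat\be$, at the time $j$ is evaluated. Then $v-2\,\mathtt{upc}$ equals $\mu_j(S)$ if $j\notin S$, and $-\mu_j(S)$ if $j\in S$. We call the decision on $j$ \emph{wrong} if $j$ belongs to the residual just after it. A wrong decision implies $\mu_j(S)\le0$. Moreover,
\begin{equation}\label{eq:lip}
\mu_j(\emptyset)=v,\qquad |\mu_j(S)-\mu_j(S')|\le2\gamma\,|S\triangle S'| .
\end{equation}

\subsection{Filtering Keys and Errors}
\begin{definition}\label{def:tests}
A key is \emph{accepted} if $\gamma\le\ln^3p$ and $|\hat A_l(\xi)|\le\sqrt v\,\ln p$ for all $l$ and all $\xi\ne0$. A set $S$ of positions is \emph{spread} if $|S_l\cap(S_{l'}+d)|\le\ln^3p$ whenever $l\ne l'$ or $d\neq0$.
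\end{definition}
Each property can be checked with $O(n_0^2)$ fast Fourier transforms. Bounding $\gamma$ is the key test of~\cite{Til}, and being spread is the same condition imposed on the error. Every subset of a spread set is spread.

\begin{lemma}\label{lem:accept}
With probability $1-o(1)$, a random key is accepted and has $\gamma=O(\ln p)$. With probability $1-o(1)$, a random error is spread.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:accept}.
\end{proof}

\subsection{Assessing the Counters for a Given Code}
For a real vector $g$ and a position $x$, define
\[
\Delta(g,x)=\sum_{i\in N(x)}g_i-\frac vp\sum_i g_i,\qquad\text{so that}\qquad
\ip{g}{\chi_x}=\theta\sum_i g_i-2\Delta(g,x).
\]
For an accepted key and a uniform position $x$, Parseval's identity gives $\Ex\,\Delta(g,x)^2\le(v\ln^2p/p)\|g\|^2$. Hence
\begin{equation}\label{eq:cheb}
\pr{|\Delta(g,x)|>z}=\Ot\Big(\frac{\|g\|^2}{v\,z^2}\Big).
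\end{equation}
A fresh error thus usually multiplies the sum of the entries of $g$ by $\theta$, up to a small deviation. We need to know that few errors are exceptions to this rule. The difficulty is that each error is tested against a vector which depends on all the other exceptions, so the probabilities in~\eqref{eq:cheb} cannot simply be multiplied. The next lemma deals with this circular dependence. Put $D=v^{1/2+3\eta}$.

\begin{lemma}\label{lem:core}
Let the key be accepted and let $m$ be admissible. Let $\phi,f_1,\ldots,f_m$ be real vectors with $\|\phi\|^2\le p$ and $|f_l|\le|\phi|$ entrywise. If $y_1,\ldots,y_m$ are independent uniform positions, then
\[
\pr{\Big|\Delta\Big(f_l\prod_{l'\ne l}\chi_{y_{l'}},\,y_l\Big)\Big|>D\ \text{ for all } l}\le v^{-2\eta m/5}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:core}.
\end{proof}

We can now replace a large random error by a small subset of it.

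\begin{lemma}\label{lem:reduce}
Let the key be accepted, let $m$ be admissible, and let $\|\phi\|^2\le p$. Let $R$ be a uniform set of $u\le t$ positions. With probability at least $1-v^{-\eta m/3}$, there is a set $X\subseteq R$ with $|X|<m$ and
\begin{equation}\label{eq:reduce}
\big|\ip{\phi}{\chi_R}-\theta^{\,u-|X|}\ip{\phi}{\chi_X}\big|\le v^{3/2+4\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Draw independent uniform positions $x_1,\ldots,x_u$, and start from $B=\emptyset$. For $s=1,\ldots,u$, set
\[
g_s=\phi\prod_{b\in B}\chi_{x_b}\prod_{s'>s}\chi_{x_{s'}},
\]
and add $s$ to $B$ if $|\Delta(g_s,x_s)|>D$. Let $W_s$ be the value of $\ip{\phi}{\prod_{b\in B}\chi_{x_b}\prod_{s'>s}\chi_{x_{s'}}}$ after step $s$, so that $W_{s-1}=\ip{g_s}{\chi_{x_s}}$. If $s$ is added, then $W_s=W_{s-1}$. Otherwise $W_s$ is the sum of the entries of $g_s$, and $|W_{s-1}-\theta W_s|\le2D$. At the end,
\[
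|W_0-\theta^{u-|B|}W_u|\le2tD\le v^{3/2+4\eta}.
\]

Suppose that $B$ reaches size $m$, and let $s_1<\dots<s_m$ be its first elements. Then $g_{s_l}=f_l\prod_{l'\ne l}\chi_{x_{s_{l'}}}$, where $f_l$ is the product of $\phi$ and of the vectors $\chi_{x_s}$ with $s>s_l$ and $s\notin\{s_1,\ldots,s_m\}$. For a fixed set of $m$ indices, we condition on the other $x_s$ and apply Lemma~\ref{lem:core}. There are at most $(et/m)^m=v^{o(m)}$ sets of indices.

Finally, the $x_s$ are distinct with probability at least $e^{-t^2/n}=v^{-o(m)}$. Conditioned on this event they form a uniform set $R$, and we take $X=\{x_b:b\in B\}$.\qed
\end{proof}

\section{Bounding the DFR of the RIP Decoder}
We now show that, with few exceptions, a decoding failure is explained by a small part of the error.

\begin{definition}
A set $X$ of positions is \emph{harmful} for $\bH$ if there is a set $K$ of $k$ positions of one block, disjoint from $X$, such that
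\begin{equation}\label{eq:harm}
\sum_{j\in K}\mu_j(X)\le\frac{kv}{\ln v}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:decoder}
Let the key be accepted, let $m$ be admissible, and let $E$ be a random error. The probability that Algorithm~\ref{alg:rip} fails and $E$ has no harmful subset of size less than $m$ is at most $v^{-\eta m/4}$.
\end{lemma}
\begin{proof}
During the first iteration, the residual consists of the errors not yet visited and of the positions decided wrongly so far. Suppose that this iteration makes fewer than $k_0$ wrong decisions. Since $v-2\gamma k_0>0$, it follows from~\eqref{eq:lip}, by induction, that the second iteration makes none. This is the argument of~\cite[Proposition~1]{Til}. A failure therefore requires at least $k_0$ wrong decisions in the first iteration, and we consider the first $k_0$ of them.

List the errors as $x_1,\ldots,x_t$, in the order in which they are visited. For $1\le q\le t/k_0+1$, let $R_q=\{x_s:s>qk_0\}$. Since the order is uniformly random, each $R_q$ is a uniform set of its size. Give the decision on $j$ the label $q$ if the number of errors visited strictly before $j$ lies in $[(q-1)k_0,qk_0)$. There are $\Ot(v^{\eta})$ labels, so some set $K$ of $k$ wrongly decided positions shares one label $q$ and one block.

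The set $K$ is disjoint from $R_q$. When $j\in K$ is evaluated, the residual without $j$ is a disjoint union $R_q\cup F_j$. Here $F_j$ consists of the positions decided wrongly before $j$, and of the errors $x_s$ with $(q-1)k_0<s\le qk_0$ that are visited after $j$. Thus $|F_j|\le2k_0$. Put
\[
\phi=\sum_{j\in K}\one_{N(j)}\,\chi_{F_j}.
\]
Then $\|\phi\|^2\le kv+k^2\gamma\le2kv\le p$, and
\begin{equation}\label{eq:neg}
\ip{\phi}{\chi_{R_q}}=\sum_{j\in K}\mu_j(R_q\cup F_j)\le0 .
\end{equation}

The vector $\phi$ is determined by a list of at most $2k_0$ positions, in visiting order, with three bits for each. The bits record whether the position is one of the first $k_0$ wrong ones, whether it is an error $x_s$ with $(q-1)k_0<s\le qk_0$, and whether it lies in $K$. So $\phi$ belongs to a family of at most $(8n+1)^{2k_0}=v^{o(m)}$ vectors of squared norm at most $p$, and this family depends only on the key. Apply Lemma~\ref{lem:reduce} to every vector of the family and every $R_q$. All the conclusions hold together, except with probability at most $v^{-\eta m/4}$.

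When they hold, \eqref{eq:theta}, \eqref{eq:reduce} and \eqref{eq:neg} give a set $X\subseteq R_q$ with $|X|<m$ and
\[
\sum_{j\in K}\mu_j(X\cup F_j)=\ip{\phi}{\chi_X}\le\theta^{-t}v^{3/2+4\eta}\le2v^{2-16\eta}.
\]
By~\eqref{eq:lip}, $\sum_{j\in K}\mu_j(X)\le2v^{2-16\eta}+4kk_0\gamma\le kv/\ln v$. Hence $X$ is harmful.\qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:decoder}, and so every result below, also holds for two out-of-place majority iterations. In that case, let $K$ be any $k$ wrongly decided positions of one block, let $F_j=(E\cap K)\setminus\{j\}$, and use $E\setminus K$ in place of $R_q$. If $E$ is listed in random order, then $E\setminus K$ is one of at most $(t+1)^k=v^{o(m)}$ uniform sets, obtained by deleting the entries at prescribed indices. The same union bound applies.
\end{remark}

\subsection{A Bound for a Given Code}
\begin{theorem}\label{thm:specific}
Assume~\eqref{eq:regime}, with $p$ sufficiently large. For every accepted key, the DFR of Algorithm~\ref{alg:rip} on a uniform error of weight $t$ is at most
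\[
\exp\Big(-\frac{\eps}{200}\cdot\frac{v\ln v}{\gamma}\Big).
\]
\end{theorem}
\begin{proof}
The maximum $\gamma$ is at least the average overlap, which is $v(n_0v-1)/(n-1)\ge v^2/(2p)$. Hence $m=\lfloor v/(4\gamma)\rfloor$ is admissible. By~\eqref{eq:lip}, a set $X$ with $|X|<m$ has $\mu_j(X)\ge v/2$ for all $j$, so it is not harmful. Apply Lemma~\ref{lem:decoder}, noting that $m\ge v/(5\gamma)$.\qed
\end{proof}

\subsection{A Superexponential Bound for Filtered Errors}
Near~\eqref{eq:limit}, with $v,t=\Theta(\lambda)$, Theorem~\ref{thm:specific} gives only $2^{-c\lambda}$ for a small constant $c$. To do better we must take $m=Cp/v$ with $C$ large. A parity check then contains about $C$ positions of $X$, and~\eqref{eq:lip} is of no use. The next lemma shows that the margins nevertheless remain large on average when $X$ is spread.

\begin{lemma}\label{lem:key}
Let $C,C'>0$ be constants. Let $X$ be a spread set of at most $Cp/v$ positions, and let $K$ be a set of $k$ positions of one block, disjoint from $X$. The probability that a random key is accepted and satisfies~\eqref{eq:harm} is at most $e^{-C'v}$.
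\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:regime}, let $C_0>0$ be any constant, and let $p$ be sufficiently large. For all but a fraction $e^{-C_0v}$ of the accepted keys, the DFR of Algorithm~\ref{alg:rip} on a uniform spread error of weight $t$ is at most $e^{-C_0v}$. In particular, the DFR averaged over accepted keys and spread errors is $e^{-\omega(v)}$.
\end{theorem}
\begin{proof}
Take $m=\lceil4(C_0+1)v/(\eta\ln v)\rceil$, which is admissible because $v^2=O(p\ln v)$. The number of pairs $(X,K)$ with $|X|<m$ and $|K|=k$ is at most $n^{m+k}\le e^{C_1v}$, for some constant $C_1$. Apply Lemma~\ref{lem:key} with $C'=C_0+C_1+1$. By Lemma~\ref{lem:accept}, at least half of the keys are accepted. Hence at most a fraction $2e^{-(C_0+1)v}$ of the accepted keys have a harmful spread set of size less than $m$.

Fix any other accepted key. A spread error has no harmful subset of size less than $m$, since all its subsets are spread. At least half of the errors are spread, so Lemma~\ref{lem:decoder} bounds the DFR by $2v^{-\eta m/4}\le2e^{-(C_0+1)v}$.\qed
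\end{proof}

\subsection{Consequences for the Key Size}
\begin{corollary}\label{cor:crypto}
Fix $n_0\ge2$ and $\eps'>0$. Let $v,t=\Theta(\lambda)$ and
\[
(4+\eps')\,\frac{tv}{\ln v}\le p=O(\lambda^2).
\]
Draw the key uniformly among the accepted ones, and decode with Algorithm~\ref{alg:rip}.
\begin{enumerate}
\item[(i)] On a uniform spread error of weight $t$, the average DFR is $2^{-\omega(\lambda)}$.
\item[(ii)] Let a random oracle map seeds of $O(\lambda)$ bits to uniform spread errors of weight $t$, and let the decoder's orders be drawn once, with the key. With probability $1-2^{-\omega(\lambda)}$ over these choices, the error of \emph{every} seed is decoded.
\end{enumerate}
\end{corollary}
\begin{proof}
The parameters satisfy~\eqref{eq:regime} with $\eps=1/4-1/(4+\eps')$, so (i) follows from Theorem~\ref{thm:main}. A union bound over the seeds, as in~\cite{DNR}, gives (ii).\qed
\end{proof}

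When the error is the encryption randomness, as in the McEliece construction, failures do not depend on the message. Part (i) is then $\delta$-correctness with $\delta=2^{-\omega(\lambda)}$. By Lemma~\ref{lem:accept}, the two filters increase the success probability of any attack on one-wayness by a factor of at most $1+o(1)$. If an invertible block is required, the bounds are divided by the probability of that event. This probability is $1$ for the customary choice of $v$ odd and $p$ a prime with $2$ as a primitive root.

We close by explaining in what sense the constant $4$ is a limit. With independently drawn error positions, a parity check is unsatisfied with probability $(1-\theta^t)/2$, and with probability $(1+\theta^{t-1})/2$ if it contains a given error. The usual model~\cite{Til,RIP} treats a counter as a sum of $v$ independent checks. If $p\le(4-\eps')tv/\ln v$, then $\theta^{t-1}\sqrt v\to0$, and the two resulting binomial laws are at total variation distance $o(1)$. No threshold separates them. This is a statement about the model, and not a lower bound on the DFR of an actual decoder.

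\section{Conclusions}
We proved that, with filtered keys and errors and $v,t=\Theta(\lambda)$, two majority iterations on QC-MDPC codes have an average DFR of $2^{-\omega(\lambda)}$ at block size $(4+\eps)tv/\ln v$. To first order, this is the size at which the statistical model first sees a difference between erroneous and correct positions. The analysis reduces a random error to a small adversarial part, and then shows that only a superexponentially small fraction of the accepted keys is vulnerable to such a part. It remains open whether the error filter can be dropped without changing the constant $4$, whether that constant can be proved optimal for BF decoding, and whether the bounds can be made effective at practical sizes.

\appendix
\section{Proof of Lemma~\ref{lem:accept}}\label{app:accept}
Let $S$ be either a random error, or the set of positions with $S_l=A_l$ for a random key. Put $\rho=t/n$ in the first case and $\rho=v/p$ in the second. Any $u$ given positions all lie in $S$ with probability at most $\rho^u$.

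Fix $l,l',d$ with $l\ne l'$ or $d\ne0$. The size of $S_l\cap(S_{l'}+d)$ is the number of $y\in\Zp$ for which $S$ contains the pair $\{(l,y),(l',y-d)\}$. Each pair meets at most two others, so any $3q$ pairs include $q$ disjoint ones. For $q=\lceil e^2p\rho^2+2\ln p\rceil$, we get
\[
\pr{|S_l\cap(S_{l'}+d)|\ge3q}\le\binom pq\rho^{2q}\le\Big(\frac{ep\rho^2}{q}\Big)^q\le p^{-2}.
\]
There are at most $n_0^2p$ triples $(l,l',d)$. By~\eqref{eq:regime}, $q=O(\ln p)$ for keys and $q=O(\ln^2p)$ for errors. This proves the claims on $\gamma$ and on spread errors.

For $\xi\ne0$, the sum $\hat A_l(\xi)$ has mean zero. By (F1), applied to its real and imaginary parts, its modulus exceeds $\sqrt v\ln p$ with probability at most $4e^{-(\ln^2p)/8}$. A union bound over $l$ and $\xi$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
We show that an exceptional position can be recognized from a random half of the others. This use of subsampling is inspired by the lower bound of Katz and Trevisan for locally decodable codes~\cite{KT}. It works only on rows that contain few of the positions, so we first control the remaining rows.

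Set $M=\lfloor\eta\log_3v\rfloor$ and $Z=v^{(1-2\eta)/M}$. Then $3^M\le v^\eta$ and $Z=O(1)$.

\smallskip\noindent\textbf{Step 1: selecting positions that overload few rows.}
We scan $l=1,\ldots,m$ and build a set $U$, initially empty. At any time, let $c_i$ be the number of $l\in U$ with $i\in N(y_l)$, and let
\[
\psi_i=Z^{\min\{c_i,M\}},\qquad\Psi=\sum_i\psi_i\ge p,\qquad Q=\{i:c_i\ge M\}.
\]
We add $l$ to $U$ if $y_l$ differs from all the earlier positions and
\[
\Delta(\psi,y_l)\le\frac vp\,\Psi,\qquad \Delta(|\phi|\one_Q,y_l)\le v^{1/2+\eta}.
\]
We have $\|\psi\|^2\le v^{1-2\eta}\Psi$ and $\|\phi\|^2\le p$. By~\eqref{eq:cheb}, each of the two inequalities fails with conditional probability $\Ot(v^{-2\eta})$. A repetition has probability at most $m/n=O(1/v)$. Hence, by (F3),
\begin{equation}\label{eq:U}
\pr{|U|<m/2}\le2^mv^{-\eta m/2}.
\end{equation}

From now on, $U$, $c_i$, $\Psi$ and $Q$ denote the final values. Each addition multiplies $\Psi$ by at most $1+2Zv/p$, and $mv/p=O(1)$, so $\Psi=O(p)$. It follows that $|Q|\le\Psi/Z^M=O(v^{1+2\eta})$, and that $\sum_{i\in Q}|\phi_i|\le\sqrt{p|Q|}=O(v^{3/2+\eta})$.

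A row of $Q$ is hit $M$ times up to the moment it enters $Q$. Its later hits are controlled by the second inequality of the scan. Therefore
\begin{equation}\label{eq:heavy}
\sum_{i\in Q}c_i|\phi_i|\le M\sum_{i\in Q}|\phi_i|+m\Big(\frac vp\sum_{i\in Q}|\phi_i|+v^{1/2+\eta}\Big)=\Ot(v^{3/2+\eta}).
\end{equation}

\smallskip\noindent\textbf{Step 2: estimating from a subsample.}
Fix positions $y_1,\ldots,y_m$ for which the event of the lemma holds and $|U|\ge m/2$. Let $h_{i,x}$ denote the entries of $\bH$. For $l\in U$, put
\[
g_l=f_l\prod_{l'\notin U}\chi_{y_{l'}},\qquad r_l(i)=\Big(h_{i,y_l}-\frac vp\Big)g_l(i),\qquad b_l(i)=h_{i,y_l}+\frac vp .
\]
Then $|r_l(i)|\le b_l(i)|\phi_i|$ and $\sum_{l\in U}b_l(i)=c_i+O(1)$. The event of the lemma says that $|d_l|>D$, where
\[
d_l=\sum_i r_l(i)\prod_{l'\in U\setminus\{l\}}(1-2h_{i,y_{l'}}).
\]

For $T\subseteq U$, let $c_i^T$ be the number of $l\in U\setminus T$ with $i\in N(y_l)$. Define $\rho_T(i)=(-3)^{c_i^T}$ if $c_i^T<M$, and $\rho_T(i)=0$ otherwise. Thus $|\rho_T(i)|\le v^\eta$. Choose $T$ uniformly among the subsets of $U$, and set
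\[
Y_l=\sum_{i\notin Q}r_l(i)\prod_{l'\in U\setminus(T\cup\{l\})}(1-4h_{i,y_{l'}}).
\]
Each $l'$ lies outside $T$ with probability $1/2$, independently of the others. Hence $\Ex_TY_l$ is the part of $d_l$ that comes from the rows outside $Q$. For $l\in T$, the variable $Y_l$ is the part of $\Delta(g_l\rho_T,y_l)=\sum_ir_l(i)\rho_T(i)$ that comes from the same rows. So, for $l\in T$,
\[
|\Delta(g_l\rho_T,y_l)-d_l|\le\mathrm{err}_l:=|Y_l-\Ex_TY_l|+2v^\eta\sum_{i\in Q}b_l(i)|\phi_i| .
\]
By~\eqref{eq:heavy}, the second terms add up, over $l\in U$, to $\Ot(v^{3/2+2\eta})$.

Moving one index $l'\ne l$ into or out of $T$ changes $Y_l$ by at most $4v^\eta\sum_{i\in N(y_{l'})\setminus Q}b_l(i)|\phi_i|$. Since $y_l\ne y_{l'}$, we have $\sum_{i\in N(y_{l'})}b_l(i)\le\gamma+v^2/p=\Ot(1)$. By (F2) and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{l\in U}\mathrm{Var}_T(Y_l)&\le\Ot(v^{2\eta})\sum_{l,l'\in U}\ \sum_{i\in N(y_{l'})\setminus Q}b_l(i)\phi_i^2\\
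&=\Ot(v^{2\eta})\sum_{i\notin Q}c_i\,(c_i+O(1))\,\phi_i^2=\Ot(v^{2+2\eta}).
\end{align*}
As $m=O(v)$, this gives $\sum_{l\in U}\Ex_T|Y_l-\Ex_TY_l|=\Ot(v^{3/2+\eta})$.

By Markov's inequality, the expected number of $l\in U$ with $\mathrm{err}_l>D/2$ is $\Ot(v^{1-\eta})=o(m)$. On the other hand, $\Ex|T|\ge m/4$. Hence there are sets $T'\subseteq T\subseteq U$ with $|T'|\ge m/5$ and
\begin{equation}\label{eq:witness}
|\Delta(g_l\rho_T,y_l)|>D/2\qquad\text{for all }l\in T'.
\end{equation}

\smallskip\noindent\textbf{Step 3: the union bound.}
Now fix any sets $T'\subseteq T\subseteq U\subseteq\{1,\ldots,m\}$ with $|T'|\ge m/5$. There are at most $4^m$ choices. Define $g_l$ and $\rho_T$ from these sets by the formulas above. The vectors $g_l\rho_T$ depend only on the positions $y_{l'}$ with $l'\notin T$, and have squared norm at most $v^{2\eta}p$. Given these positions, the events in~\eqref{eq:witness} are independent. By~\eqref{eq:cheb}, each has probability $\Ot(v^{-4\eta})\le v^{-3\eta}$. Together with~\eqref{eq:U}, this bounds the probability in the lemma by
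\[
2^mv^{-\eta m/2}+4^mv^{-3\eta m/5}\le v^{-2\eta m/5}.
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We reveal the key one element at a time. Following a standard practice in additive combinatorics, we treat separately the few frequencies at which $X$ has a large Fourier coefficient. The key test controls these frequencies, and the randomness of the key controls the others.

Assume that $K$ lies in block $0$, and view it as a subset of $\Zp$. Put $V=n_0v$. List the sets $A_0,\ldots,A_{n_0-1}$ one after another, each in uniformly random order, as $a_1,\ldots,a_V$. Let $I_l$ be the interval of indices of block $l$. Let $\mathcal F$ be the event that the $a_s$ are distinct within each block, that they form an accepted key, and that
\begin{equation}\label{eq:partial}
\Big|\sum_{s\in I}\zeta^{\xi a_s}\Big|\le2n_0\sqrt v\,\ln p\qquad\text{for every interval $I$ and every }\xi\ne0 .
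\end{equation}
For a fixed accepted key, the part of this sum inside one block has a mean of modulus at most $\sqrt v\ln p$. By (F1) and a union bound, \eqref{eq:partial} thus holds for at least half of the orderings. Moreover, independent uniform $a_s$ are distinct within each block with probability at least $e^{-n_0v^2/p}=e^{-o(v)}$. We may therefore take the $a_s$ independent and uniform, and show that $\mathcal F$ and~\eqref{eq:harm} occur together with probability at most $e^{-(C'+1)v}$.

Set $\alpha=e^{-3C}/20$. We choose a large constant integer $L\ge1/\alpha$, depending on $C$, $C'$ and $n_0$, and then a small constant $\beta\le L^{-2}$. Split $I_0$ into $L$ intervals $P$, each of size at most $2v/L$. For $s\in I_l$ write $Y_s=X_l$, and define
\[
\kappa_s=1-2\cdot\one_{Y_s+a_s},\qquad\phi_P=\sum_{s\in P}\one_{K+a_s}.
\]
On $\mathcal F$ we have $\|\phi_P\|^2\le kv+k^2\gamma\le2kv$, and
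\begin{equation}\label{eq:split}
\sum_{j\in K}\mu_j(X)=\sum_P\Big\langle\phi_P,\prod_{s=1}^V\kappa_s\Big\rangle .
\end{equation}

Let $\Xi$ be the set of $\xi\ne0$ such that $|\hat X_l(\xi)|>v^{1-2\eta}$ for some $l$. Since $X$ is spread,
\[
\sum_\xi|\hat X_l(\xi)|^4=p\sum_d|X_l\cap(X_l+d)|^2\le p|X|^2(1+\ln^3p)=\Ot(v^4).
\]
Hence $|\Xi|=\Ot(v^{8\eta})$.

\smallskip\noindent\textbf{Step 1: a pruned product.}
Fix $P$. Put $Y_s'=\emptyset$ for $s\in P$, and $Y'_s=Y_s$ otherwise. Starting from $g_0=\phi_P$, we define $g_1,\ldots,g_V$ as follows. Consider the function
\[
T_s(a)=\sum_{y\in Y_s'}g_{s-1}(y+a)=\sum_\xi\tau_s(\xi)\zeta^{\xi a},\qquad
\tau_s(\xi)=\frac1p\,\hat g_{s-1}(\xi)\,\overline{\hat Y'_s(\xi)} .
\]
Write $T_s=\tau_s(0)+u_s+z_s$, where $u_s$ collects the frequencies in $\Xi$ and $z_s$ the other nonzero ones. If $|z_s(a_s)|\le\beta k$, set $g_s=g_{s-1}(1-2\cdot\one_{Y_s'+a_s})$. Otherwise \emph{skip} $s$, and set $g_s=g_{s-1}$. Let $J_P$ be the set of skipped indices. It is disjoint from $P$, and $|g_s|=\phi_P$ entrywise for all $s$.

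Condition on values of $a_s$, $s\in P$, for which $\|\phi_P\|^2\le2kv$, and reveal the other $a_s$ in order. For uniform $a$, Parseval's identity gives
\[
\Ex_a|z_s(a)|^2\le v^{2-4\eta}\,\|\phi_P\|^2/p=\Ot(k^2v^{-\eta}).
\]
Each index is thus skipped with conditional probability at most $v^{-\eta/2}$. By (F3),
\begin{equation}\label{eq:skips}
\pr{\mathcal F\text{ holds and }|J_P|>\beta v\text{ for some }P}\le L\,2^Vv^{-\eta\beta v/2}=e^{-\omega(v)} .
\end{equation}

\smallskip\noindent\textbf{Step 2: evaluating the pruned product.}
This step is deterministic. Assume that $\mathcal F$ holds and that $|J_P|\le\beta v$ for all $P$. We have $\|g_s\|_1\le kv$ and
\[
\sum_s\|g_s-g_{s-1}\|_1\le2\sum_{j\in K}\sum_{x\in X}\gamma_{j,x}=\Ot(kv).
\]
Also, $|Y_s'|/p\le C/v$, and the set $Y_s'$ changes at most $n_0+1$ times as $s$ grows. So, for each $\xi$, the sequence $s\mapsto\tau_s(\xi)$ has maximum modulus and total variation $\Ot(k)$.

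Put $\theta_s=1-2|Y_s'|/p$ and $w_s=\prod_{s'>s}\theta_{s'}$. The sequence $w_s$ is monotone with values in $[0,1]$, and $w_0\ge(1-2|X|/p)^v\ge e^{-3C}$. Summation by parts with~\eqref{eq:partial}, at the frequencies $\xi\in\Xi$ and at their nonzero differences, gives
\begin{align}
\Big|\sum_sw_su_s(a_s)\Big|&=\Ot(|\Xi|\,k\sqrt v)=o(kv),\label{eq:abel1}\\
\sum_s|u_s(a_s)|^2&\le\sum_s\sum_{\xi\in\Xi}|\tau_s(\xi)|^2+\Ot(|\Xi|^2k^2\sqrt v).\label{eq:abel2}
\end{align}
The last term is $o(k^2v)$, because $16\eta<1/2$.

To bound the other term of~\eqref{eq:abel2}, note that $|T_s(a)|\le\sum_{y\in Y_s'}\phi_P(y+a)$. By~\eqref{eq:partial}, $|\hat\phi_P(\xi)|\le\Ot(\sqrt v)\,|\hat K(\xi)|$ for $\xi\ne0$. Therefore
\begin{align*}
\sum_\xi|\tau_s(\xi)|^2=\Ex_aT_s(a)^2&\le\frac1{p^2}\sum_\xi|\hat\phi_P(\xi)|^2|\hat Y'_s(\xi)|^2\\
&\le C^2k^2+\frac{\Ot(v)}{p^2}\sum_\xi|\hat K(\xi)|^2|\hat Y'_s(\xi)|^2 .
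\end{align*}
The last sum is $p$ times the number of solutions of $j-j'=y-y'$ with $j,j'\in K$ and $y,y'\in Y_s'$. Since $X$ is spread, there are at most $k|X|+k^2\ln^3p=O(kv)$ solutions. The right-hand side is thus $C^2k^2+\Ot(k)$, and $\sum_s|u_s(a_s)|^2=O(k^2v)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:skipped}
\sum_{s\in J_P}|u_s(a_s)|=O(\sqrt\beta\,kv),
\end{equation}
with an implied constant that depends only on $C$ and $n_0$.

Let $G_s$ be the sum of the entries of $g_s$. If $s$ is not skipped, then $G_s=G_{s-1}-2T_s(a_s)$, so
\[
G_s-\theta_sG_{s-1}=-2u_s(a_s)-2z_s(a_s),\qquad|z_s(a_s)|\le\beta k .
\]
If $s$ is skipped, then $|G_s-\theta_sG_{s-1}|=2|\tau_s(0)|\le2Ck$. By~\eqref{eq:abel1} and~\eqref{eq:skipped},
\[
|G_V-w_0G_0|=\Big|\sum_sw_s(G_s-\theta_sG_{s-1})\Big|=O(\sqrt\beta\,kv).
\]
Here $G_0=k|P|$ and $w_0\ge20\alpha$. Adding over the $L$ intervals, and taking $\beta$ small enough, we obtain
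\begin{equation}\label{eq:pruned}
\sum_P\Big\langle\phi_P,\prod_{s\notin P\cup J_P}\kappa_s\Big\rangle\ge19\,\alpha kv .
\end{equation}

\smallskip\noindent\textbf{Step 3: restoring the omitted factors.}
For $s\in I_0$, let $P(s)$ be the interval that contains $s$. Given a set $J$ of indices, call a pair $(j,s)\in K\times I_0$ \emph{$J$-covered} if $j+a_s\in Y_{s'}+a_{s'}$ for some $s'\in J\cup P(s)$. Necessarily $s'\ne s$, because $K$ is disjoint from $X$.

Fix $J$ with $|J|\le v/L$. Reveal first the $a_s$ with $s\in J$, and then those with $s\in I_0\setminus J$, in increasing order. For $s\in I_0\setminus J$, let $\sigma_s\in[0,1]$ be the fraction of $j\in K$ for which $(j,s)$ is $J$-covered through an index $s'$ revealed before $s$. There are at most $3v/L$ such indices, so the conditional mean of $\sigma_s$ is at most $(3v/L)|X|/p\le q:=3C/L$. Hence $\Ex\,z^{\sum_s\sigma_s}\le e^{(z-1)qv}$ for $z\ge1$. Taking $z=\alpha/q$, which exceeds $1$ for large $L$, we get
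\[
\pr{\sum_s\sigma_s\ge\alpha v}\le\Big(\frac{3eC}{\alpha L}\Big)^{\alpha v}.
\]
The same bound holds when $I_0\setminus J$ is revealed in decreasing order. Every $J$-covered pair with $s\notin J$ is counted in one of the two orders, and there are at most $kv/L\le\alpha kv$ pairs with $s\in J$. Consequently, every $J$ of size at most $v/L$ has at most $3\alpha kv$ $J$-covered pairs, except with probability at most
\begin{equation}\label{eq:cover}
2^{V+1}\Big(\frac{3eC}{\alpha L}\Big)^{\alpha v}\le e^{-(C'+2)v},
\end{equation}
provided that $L$ is large enough.

Suppose that $\mathcal F$ holds and that the exceptional events of~\eqref{eq:skips} and~\eqref{eq:cover} do not occur. The set $J=\bigcup_PJ_P$ has size at most $L\beta v\le v/L$. The sums in~\eqref{eq:split} and~\eqref{eq:pruned} differ by at most twice the number of $J$-covered pairs. Therefore
\[
\sum_{j\in K}\mu_j(X)\ge19\alpha kv-6\alpha kv>\frac{kv}{\ln v},
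\]
and~\eqref{eq:harm} does not hold. The two exceptional probabilities add up to at most $e^{-(C'+1)v}$.\qed

\end{document}
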